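# An Approximation Scheme for Bayesian Scheduling with Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single machine has to process classes of jobs, all available at the start, so as to minimize the expected total weighted completion time. The scheduler has a prior on the processing time distributions and learns from every completed job. If the classes are independent and the machine moves between them for free, an index policy is optimal. The index theorem no longer applies when a change of class requires a setup time, or when classes share unknown parameters.

We give a polynomial-time approximation scheme that allows both. We assume that the classes form mutually independent families, with arbitrary dependence inside a family, and that the posterior states of each family are listed in a finite table. For every fixed $\varepsilon>0$, our randomized policy is within a factor $1+\varepsilon$ of the optimal adaptive policy, and its expected running time is polynomial in the total size of the tables. The number of families, the weights, the sequence-independent setup times and the variances are arbitrary. We also obtain a scheme for independent classes of exponential jobs with gamma priors.

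## 1 Introduction

In Bayesian scheduling, processing a job removes it from the system and also tells the scheduler something about the jobs that remain. Marbán, Rutten, and Vredeveld [16] ask how close an easily computed policy can come to the optimal use of this information. They study the Shortest Expected Processing Time policy (SEPT) for two job classes and propose several classes as the next step.

Their model has two features that make an index policy optimal. The machine can leave a class and return to it at no cost, and one class says nothing about another. Yet jobs often form a class because they need the same setup, and related classes often share parameters. In both cases the exact dynamic program grows exponentially with the number of classes. We show that its value can nevertheless be attained up to any fixed accuracy in polynomial time, as long as the dependence is confined to families with small state spaces.

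**Problem definition.** There are $n$ jobs, available at time zero, to be processed without preemption on one machine. Job $j$ has a weight $w_j\ge0$ and a class $c_j$. It must be preceded by a setup of length $s_{c_j}\ge0$, unless the previous job has the same class. On completion, a job reveals its *outcome*, which consists of its positive processing time and possibly a further signal. The outcomes do not depend on the schedule. Their joint distribution, obtained by averaging over the prior, is known.

The classes are partitioned into *families*, and the outcomes of different families are independent. Inside a family we allow any joint distribution, and also precedence constraints. A policy chooses each job on the basis of the outcomes seen so far. We write $\mathbb E[\mathrm{OPT}]$ for the least value of $\mathbb E[\sum_j w_jC_j]$ over all policies, where $C_j$ is the completion time of job $j$.

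The *state* of a family is a function of the set of its completed jobs and their outcomes. It determines this set, the conditional joint distribution of the remaining outcomes, and the state reached after one more job with a given outcome. A *table* for the family lists, for every state, available job and outcome, the probability, the processing time and the next state. We denote by $N$ the encoding length of all tables, weights and setup times. Thus $N$ grows with the sum of the sizes of the state spaces, whereas the exact dynamic program works on their product.

A small example shows why indices fail. Let all weights be 1. The machine is set up for a class with setup time 2, whose last job takes time 2. There are $k$ other classes, each with one unit job and no setup time. For $k=1$, the long job must go first, at cost 5 against 6. For $k=3$, putting it first costs 14 and putting it last costs 13. So no comparison of numbers attached to individual classes gives the right decision in both cases.

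**Related work.** Bayesian scheduling goes back to Gittins and Glazebrook [10]. Hamada and Glazebrook [13] derive optimal index policies for independent exponential classes with gamma priors. For one unknown class and one job with a known distribution, Marbán et al. [16] bound the ratio of SEPT by $5/4$ and show that it tends to 1. For two unknown classes, they prove a tight ratio of 2 [17].

Switching penalties have been studied since Glazebrook [11]. Banks and Sundaram [4] show that bandits with switching costs admit no optimal index policy. Asawa and Teneketzis [3] and Van Oyen and Teneketzis [21] obtain partial descriptions of optimal policies. Guha and Munagala [12] give constant-factor approximations for finite-horizon reward problems with metric switching costs. A family of dependent classes is a bandit superprocess, for which index policies are optimal only under extra conditions [22]; see also [19]. Scheduling with testing [15] is another problem of this type.

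For deterministic processing times with setups, Monma and Potts [18] give a dynamic program that is exponential in the number of classes, and Divakaran and Saks [8] give a 2-approximation. The approximation scheme of Sitters [20] for the traveling repairman problem on trees covers the deterministic problem with unit weights.

Fu, Li, and Xu [9] give approximation schemes for stochastic programs in which every item is used at most once. Here a family may be left and resumed many times, and its state must be remembered. Recent schemes for Bernoulli jobs on parallel machines [2, 14] involve neither learning nor setups. We know of no earlier approximation scheme for Bayesian scheduling with setup times, even for independent classes.

**Our contribution.** For every fixed $\varepsilon>0$ and any number of families with finite tables, we give a randomized policy of expected cost at most $(1+\varepsilon)\mathbb E[\mathrm{OPT}]$ whose expected running time is polynomial in $N$ (Theorem 2). The same ratio holds for independent exponential classes with gamma priors and setup times, using polynomially many real arithmetic operations (Theorem 3). The degree of the polynomial is very large, so these are results on approximability and not practical algorithms.

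The proof measures progress by the remaining weight. Time then enters the cost linearly, which is why we need no bound on the variances. While the weight falls by a constant factor, only a constant number of families are heavy, and we treat these exactly. For all other families together we construct a menu of constant size. The main step shows that this menu can imitate, almost without loss, what an optimal adaptive policy does with them.

We borrow several tools. The splitting into geometrically spaced subproblems follows Sitters [20], with weight in the role of time. Pricing a single family follows Whittle's retirement formulation [22]. Treating many small components through their means, under a shared signal, appears in Brown and Zhang [6]. Our use of the minimax theorem is in the spirit of Blackwell [5].

Section 2 contains the dynamic programs and two basic lemmas. In Section 3 we reduce the weight by a constant factor at nearly optimal cost, and in Section 4 we derive the performance guarantees.

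## 2 Dynamic programming formulation

For a state $v$, let $w(v)$ be the weight of the unfinished jobs of the family. We use only that $w$ is nonnegative, does not increase when a job is completed, and vanishes when all jobs are completed. A *configuration* $S$ specifies a state for each family under consideration. For a function $\varphi$ on states, $\varphi(S)$ denotes the sum of $\varphi$ over the states in $S$. If $W(t)$ is the total weight at time $t$, the cost of a schedule is $\int W(t)\,dt$.

For a job $j$ available in state $v$, let $p(v,j)$ be its expected processing time and $v+j$ the random next state. If the machine is set up for class $c$, the *nominal time* of $j$ is

$$d(v,c,j)=p(v,j)+s_{c_j}\mathbf 1\{c\ne c_j\}.$$

We write $c=\emptyset$ if the machine is not set up.

Let $\mathrm{OPT}_\theta(S,c)$ be the least expected cost incurred until the weight is at most $\theta$. It is zero if $w(S)\le\theta$, and otherwise

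$$\mathrm{OPT}_\theta(S,c)=\min_j\big\{w(S)\,d(v,c,j)+\mathbb E[\mathrm{OPT}_\theta(S+j,c_j)]\big\},$$

where $v$ is the state of the family of $j$. We abbreviate $\mathrm{OPT}_\theta(S)=\mathrm{OPT}_\theta(S,\emptyset)$. A policy may randomize, use the whole history, and perform superfluous setups, but none of this lowers the optimal value.

To *replay* a policy means to simulate it from its own starting configuration and to carry out its setups and jobs, with one exception. A job that has already been completed is skipped, and its recorded outcome is passed to the simulation. The jobs really completed include those completed in the simulation. Hence the real weight never exceeds the simulated weight.

**Lemma 1.** *Let $\Pi$ be a policy started in $S$, let $W^\Pi(t)$ be its weight at time $t$, and let $\tau$ be the first time at which $W^\Pi\le\theta$. Suppose that another policy, started in $S$ with the same outcomes, reaches $S'$ with history $\mathcal H$. Then*

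$$\mathrm{OPT}_\theta(S')\le\mathbb E\Big[\int_0^\tau\min\{W^\Pi(t),w(S')\}\,dt\;\Big|\;\mathcal H\Big].$$

*Proof.* Given $\mathcal H$, the remaining outcomes have the distribution prescribed by $S'$. Replaying $\Pi$ is therefore a policy for $S'$. It performs a subset of the setups and jobs of $\Pi$, each at a weight of at most $\min\{W^\Pi,w(S')\}$. □

Next we consider one family by itself. A *potential* is a function $\varphi$ on states with $0\le\varphi\le w$. For a potential $\varphi$ and a price $y>0$, define

$$F(v,c)=\min\Big\{\varphi(v),\ \min_j\Big(\frac{d(v,c,j)}{y}+\mathbb E[F(v+j,c_j)]\Big)\Big\},\qquad (T_y\varphi)(v)=F(v,\emptyset).\tag{1}$$

Then $T_y\varphi$ is a potential with $T_y\varphi\le\varphi$, and it can be computed from the table. The *$(y,\varphi)$-visit* starts with $c=\emptyset$, follows the minimizers in (1), and stops as soon as $\varphi(v)$ attains the minimum. Started in $v$, it satisfies

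$$\mathbb E[\text{duration}]/y+\mathbb E[\varphi(\text{final state})]=(T_y\varphi)(v).\tag{2}$$

The next lemma shows that, on families of small weight, an adaptive policy is unlikely to do noticeably better than separate visits.

**Lemma 2.** *Let $\eta\le\beta/3$. Consider a set of families, called small, whose initial weights are at most $\eta$ each and at most 1 in total. Fix a deterministic policy and the outcomes of all other families. Let $G_r$ be the configuration of the small families after the policy has completed $r$ jobs, and $D_r$ the nominal time it has spent on them. For every potential $\varphi$ and every $y>0$, with probability at least $1-27\eta/\beta^2$,*

$$\frac{D_{r'}-D_r}{y}+\varphi(G_{r'})\ge(T_y\varphi)(G_r)-\beta\qquad\text{for all } r\le r' \text{ with } D_{r'}\le y.\tag{3}$$

*Proof.* For a small family $i$, let $Y_i=F(v,c)$, where $v$ is its current state and $c$ is the class of its most recent job, or $\emptyset$ if there is none. Suppose the policy processes a job $j$ of this family at nominal time $d$, which changes $Y_i$ to $Y_i'$. The setup is saved only if $c=c_j$, so $d\ge d(v,c,j)$. With expectations conditional on the past, (1) gives

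$$Y_i\le d/y+\mathbb E[Y_i'].\tag{4}$$

Let $M_r$ be the sum of the differences $Y_i'-\mathbb E[Y_i']$ over the small jobs among the first $r$ jobs. We stop this sum just before the job that takes $D$ above $y$. Nominal times are known in advance, so $M$ is a martingale. As $Y_i$ and $Y_i'$ lie in $[0,\eta]$, (4) implies

$$\mathrm{Var}[Y_i']=\mathbb E[Y_i'^2]-\mathbb E[Y_i']^2\le\mathbb E[Y_i'^2]-Y_i^2+2\eta d/y .$$

We sum over the jobs counted in $M$ and take expectations. The squares telescope to at most the sum of the squared initial weights, which is at most $\eta$. The last terms sum to at most $2\eta$. By Kolmogorov's inequality, $\max_r|M_r|\le\beta/3$ with probability at least $1-27\eta/\beta^2$.

Assume this event, and fix $r\le r'$ with $D_{r'}\le y$. Consider a small family that moves from $v$ to $v'$ during jobs $r+1,\dots,r'$. If it is not processed, then $(T_y\varphi)(v)\le\varphi(v')$. If it is processed and does not contain the $r$-th job, its first job in this range needs a setup. For that job, (4) holds with $(T_y\varphi)(v)$ on the left. For the family of the $r$-th job we use $(T_y\varphi)(v)\le Y_i+\eta$. Adding (4) over all small jobs in the range, and using $F\le\varphi$ at the end, we obtain

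$$(T_y\varphi)(G_r)\le\frac{D_{r'}-D_r}{y}+\varphi(G_{r'})-(M_{r'}-M_r)+\eta .$$

This implies (3). □

## 3 Reducing the weight by a constant factor

Fix constants $0<\varepsilon\le1/10$ and $\Lambda>2$. We are given $\theta>0$ and a configuration $S$ with $2\theta<w(S)\le\Lambda\theta$. We want to reach weight $2\theta$ at a cost close to $\mathrm{OPT}_\theta(S)$. Scale the weights so that $w(S)=1$, and put

$$\delta=\frac1{\lceil\Lambda/\varepsilon\rceil},\qquad \kappa=\frac{\delta^5}{12},\qquad h_k=\delta\,\kappa^{1/\delta-k},\qquad \beta=h_0 .$$

Note that $\delta\le\varepsilon\theta$, and that $h_k\le\delta$ for $k\le1/\delta$.

A family is *small* if its weight in $S$ is at most a constant $\eta$, which is fixed in (5) below. The other families, fewer than $1/\eta$ in number, are *large*. Let $U$ be the total weight of the small families. We divide their progress into $K=\max\{0,\lfloor U/\delta\rfloor-2\}$ *stages*, with targets $u_k=U-k\delta$ for $k=0,\dots,K$. Then $K\le1/\delta$ and $u_K<3\delta$.

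### 3.1 Programs for the small families

In this subsection, potentials and configurations refer to the small families only.

For $k=1,\dots,K$, let $x_k$ be the smallest integer power of two such that one $(x_k,w)$-visit to every small family, started in $S$, leaves an expected weight of at most $u_k$. At a price below the shortest processing time, the visits do nothing. At a price above the longest possible duration of a visit divided by the least positive state weight, they leave no weight. So $x_k$ exists and is found among polynomially many candidates. We put

$$y_k=\frac{x_k}{\delta^2h_k}.$$

Call a probability vector with $\ell$ entries *coarse* if all entries are multiples of $1/\lceil\ell/\beta\rceil$. Every probability vector is within $\ell_1$-distance $\beta$ of a coarse one. We define lists of potentials backwards, starting from $\Phi_K=\{0,w\}$. Given $\Phi_k$, let $\Psi_k$ be the list of its coarse convex combinations, and let

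$$\Phi_{k-1}=\Phi_k\cup\{T_{y_k}\varphi:\varphi\in\Psi_k\}.$$

Informally, $\Phi_k$ measures everything about a configuration that matters after stage $k$.

A *plan* for stage $k$ is a coarse probability vector on $\Psi_k$. Under this plan, every small family independently draws $\varphi$ from the vector and receives one $(y_k,\varphi)$-visit. A *program* is one of the following:

- a sequence of plans for strictly increasing stages, possibly empty;
- *shortcut* $k$, for $1\le k\le K$, which gives every small family one $(x_k,w)$-visit.

The *parent* of a nonempty sequence is obtained by deleting its last plan. The parent of a shortcut is the empty program.

Each program $a$ defines a random configuration $X^a$. For the empty program, this is the restriction of $S$ to the small families. Otherwise it results from applying the last plan, or the shortcut, to the configuration of the parent. All programs use the same job outcomes, and the random draws are independent for every pair of a family and a program. Let $t(a)$ be the expected duration of this last step, and let $u(a)=\mathbb E[w(X^a)]$. Both can be computed family by family. By (2), shortcut $k$ has $t(a)\le x_k$, and by definition it has $u(a)\le u_k$.

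Let $\mathcal P$ consist of the pairs $(x_k/2,w)$ and $(y_k,\varphi)$ for $1\le k\le K$ and $\varphi\in\Psi_k$. The lengths of all our lists are bounded in terms of $\delta$ alone. Hence there is a constant $Q$, depending only on $\delta$, that bounds both $|\mathcal P|$ and the number of programs. We now set

$$\eta=\frac{\varepsilon\beta^2}{27Q}.\tag{5}$$

We say that a program $a$ *matches* a configuration $G$ at stage $k$ if it is a sequence of plans for stages at most $k$, and

$$\mathbb E[\chi(X^a)]\le\chi(G)+2h_k\qquad\text{for all }\chi\in\Phi_k .$$

The empty program matches the initial configuration at stage 0. The following lemma shows that a match can be maintained along any move that obeys (3).

**Lemma 3.** *Let $a$ match $G$ at stage $l<k$. Let $G'$ be a configuration and $0\le\Delta\le x_k/\delta^2$ a number such that*

$$\Delta/y_k+\varphi(G')\ge(T_{y_k}\varphi)(G)-\beta\qquad\text{for all }\varphi\in\Psi_k .$$

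*Then appending a suitable plan for stage $k$ to $a$ gives a program $a'$ that matches $G'$ at stage $k$ and has $t(a')\le\Delta+\delta^3x_k/2$.*

*Proof.* Write $y=y_k$. For $\varphi\in\Psi_k$, apply the $(y,\varphi)$-visit to all small families, starting from $X^a$. Let $X^\varphi$ be the result and $t_\varphi$ the expected duration. Consider the matrix game with entries

$$\Gamma(\varphi,\chi)=t_\varphi/y+\mathbb E[\chi(X^\varphi)]-\chi(G'),\qquad\varphi\in\Psi_k,\ \chi\in\Phi_k .$$

Each of the three terms lies in $[0,1]$. The same formula gives the payoff against a convex combination of $\Phi_k$. Since $T_y\varphi\in\Phi_{k-1}\subseteq\Phi_l$, equation (2) and the assumptions give

$$\Gamma(\varphi,\varphi)=\mathbb E[(T_y\varphi)(X^a)]-\varphi(G')\le(T_y\varphi)(G)+2h_l-\varphi(G')\le\Delta/y+2h_l+\beta .$$

Against any convex combination of $\Phi_k$, choose a $\varphi\in\Psi_k$ whose coefficients are within distance $\beta$ of it. The payoff is then at most $\Delta/y+2h_l+2\beta$. By the minimax theorem, one probability vector on $\Psi_k$ achieves this bound against all $\chi\in\Phi_k$. Rounding it to a coarse vector adds at most $2\beta$.

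Let $a'$ be $a$ followed by this plan. Durations and potentials are sums over families. Their expectations are therefore the same whether the families draw $\varphi$ jointly or independently. As $2h_l+4\beta\le6h_{k-1}=6\kappa h_k$, we get

$$t(a')/y+\mathbb E[\chi(X^{a'})]\le\chi(G')+\Delta/y+6\kappa h_k\qquad\text{for all }\chi\in\Phi_k .$$

We have $\Delta/y\le h_k$ and $6\kappa\le1$, so $a'$ matches $G'$. The choice $\chi=0$ gives $t(a')\le\Delta+6\kappa h_ky=\Delta+\delta^3x_k/2$. □

### 3.2 The reduced problem

The *reduced problem* keeps the large families and replaces the small ones by a set $A$ of executed programs. Initially $A$ contains only the empty program. The weight is defined as

$$\widehat W=(\text{weight of the large families})+\min_{a\in A}u(a).$$

There are two kinds of action. We may process a job of a large family, with a setup if necessary. We may also execute a program $a\notin A$ whose parent is in $A$. This takes time exactly $t(a)$, after which $a$ is added to $A$ and the machine is not set up. Cost accrues at rate $\widehat W$, and the problem ends when $\widehat W\le\theta+3\delta$.

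This is an acyclic dynamic program with at most $N^{1/\eta}(n+1)2^Q$ states. We can thus compute its value $V$ and an optimal policy in polynomial time.

A *round* runs this policy on the real instance. To execute a program $a$, it replays for every small family the visit that leads from the configuration of the parent to $X^a$. The choice of actions is made from the state of the reduced problem alone, so it depends only on the outcomes of the large families.

Define the events

$$E=\{w(X^a)\le u(a)+\delta\text{ for all programs }a\},\qquad E^+=\{w(X^a)\le u(a)+\delta+\eta\text{ for all programs }a\}.$$

They are independent of the large families. Each $w(X^a)$ is a sum of independent terms and has variance at most $\eta$. By Chebyshev's inequality and (5), $\Pr[E]\ge1-Q\eta/\delta^2\ge1-\varepsilon$.

**Lemma 4.** *The expected cost of a round is at most $(1+\varepsilon)V$. On the event $E^+$, the round ends with weight at most $2\theta$.*

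*Proof.* Condition on the outcomes of the large families, which fixes the sequence of actions. Consider one action, and let $b\in A$ attain the minimum in $\widehat W$. Every small family has a real weight of at most its weight in $X^b$. During a job or setup of a large family, the expected real weight is therefore at most $\widehat W$.

Now suppose that a program $a$ is executed. The real time spent on a small family is at most the duration of its simulated visit. This duration is independent of the states of the other families in $X^b$, and the family's own weight is at most $\eta$. So the expected cost is at most $(\widehat W+\eta)\,t(a)$. This is at most $(1+\varepsilon)\widehat W\,t(a)$, because $\widehat W>\theta$ and $\eta\le\varepsilon\theta$.

On $E^+$, the final weight is at most $\theta+4\delta+\eta\le\theta+5\varepsilon\theta\le2\theta$. □

Let $\Pi$ be a deterministic policy that attains $\mathrm{OPT}_\theta(S)$, and let $Z$ be its random cost until the weight is at most $\theta$. Let $Z'$ be the same cost, except that each job of a small family is charged $p(v,j)$ in place of its processing time.

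A round can fail, and a rare failure may carry most of the expectation of $Z$. We therefore need to bound $V$ by the cost of $\Pi$ *on the event of success*.

**Lemma 5.** $\displaystyle V\le\frac{1+4\varepsilon}{1-2\varepsilon}\,\mathbb E[Z'\mathbf 1_E]$.

*Proof.* We describe a randomized policy for the reduced problem. It need not be efficient. It makes a sequence of *attempts*, and stops as soon as the reduced problem ends.

An attempt draws fictitious outcomes for the small families from their distribution conditional on $E$. It then simulates $\Pi$ from $S$, with these outcomes and with the true outcomes of the large families. Setups and jobs of large families are replayed. Those of small families are only simulated. The attempt is abandoned as soon as an inequality (3) fails in the simulation for a pair in $\mathcal P$.

Stage $k\ge1$ *ends* when the simulated weight of the small families first drops to $u_k-2\delta$ or below. As $\eta\le\delta$, one job ends at most one stage. Let $G'$ be the simulated configuration of the small families at that moment, and $D$ the nominal time that the simulation has spent on them. We claim that

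$$D\ge\delta x_k/2.\tag{6}$$

This is clear if $D>x_k/2$. Otherwise apply (3) to the pair $(x_k/2,w)$ with $r=0$. By (2) and the minimality of $x_k$, we have $(T_{x_k/2}w)(G_0)>u_k$. Hence $2D/x_k\ge2\delta-\beta\ge\delta$, which proves (6).

The attempt keeps a program $a$ that matches the simulated configuration at the end of some earlier stage $l$. Initially $a$ is empty and $l=0$. At the end of stage $k$ it acts as follows.

1. If $D>x_k/\delta^2$, it executes shortcut $k$. This takes time at most $x_k\le\delta^2D$.
2. Otherwise, let $\Delta\le D$ be the nominal time that the simulation has spent on small families since the end of stage $l$. As $D\le x_k/\delta^2\le y_k$, inequality (3) supplies the hypothesis of Lemma 3. The attempt executes the resulting program $a'$ and replaces $(a,l)$ by $(a',k)$. By (6), this takes time at most $\Delta+\delta^2D$. Since $w\in\Phi_k$, we have $u(a')\le w(G')+2h_k\le u_k$.

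A program that is already in $A$ is skipped. Programs are executed only directly after a simulated small job. The next large job then needs a setup in the simulation too, so no additional setups arise.

After $k$ stages have ended and been acted on, $\min_{a\in A}u(a)\le u_k$. If $k<K$, the simulated small weight exceeds $u_k-3\delta$ until the next stage ends. If $k=K$, then $u_k<3\delta$. In both cases $\widehat W$ is at most the simulated weight plus $3\delta$. In particular, an attempt that is not abandoned ends the reduced problem.

We now bound the cost of an attempt by the value of $Z'$ for its outcomes. The simulated weight exceeds $\theta$ during every job, and $3\delta\le3\varepsilon\theta$. So each replayed job or setup costs at most $1+3\varepsilon$ times its contribution to $Z'$. The same holds for the terms $\Delta$. They belong to disjoint parts of the simulation, and each is paid at a rate of at most $3\delta$ plus the simulated weight during the last job of its part. The terms $\delta^2D$ are paid at most $1/\delta$ times, at rate at most 1. As $\theta D\le Z'$, they contribute at most $\delta Z'/\theta\le\varepsilon Z'$. An attempt thus costs at most $(1+4\varepsilon)Z'$.

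Finally, condition on the outcomes $\mathcal L$ of the large families. The simulations are then independent and identically distributed. By Lemma 2 and (5), the probability that (3) fails for some pair in $\mathcal P$ is at most $\varepsilon$ before conditioning on $E$. So an attempt succeeds with probability at least $(1-2\varepsilon)/\Pr[E]$. Its value of $Z'$ has mean $\mathbb E[Z'\mathbf 1_E\mid\mathcal L]/\Pr[E]$. By Wald's identity, the total expected cost is at most $\frac{1+4\varepsilon}{1-2\varepsilon}\mathbb E[Z'\mathbf 1_E\mid\mathcal L]$. Taking expectations proves the lemma. □

**Lemma 6.** $\mathbb E[Z'\mathbf 1_E]\le\mathbb E[Z\mathbf 1_{E^+}]$.

*Proof.* Setups and large jobs contribute equally to $Z$ and $Z'$, and $E\subseteq E^+$. Let $Z_i$ and $Z_i'$ be the contributions of the jobs of a small family $i$. Let $E_i$ be the event that, for every program $a$, the families other than $i$ have weight at most $u(a)+\delta$ in $X^a$. Then $E\subseteq E_i\subseteq E^+$.

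Condition on the outcomes and random draws of all families other than $i$. This determines $E_i$. When $\Pi$ starts a job $j$ of family $i$ in state $v$, the current weight is known, and the conditional mean of the processing time is still $p(v,j)$. Hence

$$\mathbb E[Z_i'\mathbf 1_E]\le\mathbb E[Z_i'\mathbf 1_{E_i}]=\mathbb E[Z_i\mathbf 1_{E_i}]\le\mathbb E[Z_i\mathbf 1_{E^+}].$$

Summing over $i$ completes the proof. □

These lemmas give the main result of this section.

**Theorem 1.** *Fix $0<\varepsilon\le1/10$ and $\Lambda>2$. For families with finite tables, there is a randomized policy that, given $\theta>0$ and $S$ with $w(S)\le\Lambda\theta$, reaches weight at most $2\theta$ at an expected cost of at most $(1+10\varepsilon)\,\mathrm{OPT}_\theta(S)$. Its expected running time is polynomial in $N$ and the encoding length of $\theta$.*

*Proof.* As long as the weight exceeds $2\theta$, we run a round constructed for the current configuration. Consider a round that leads from $S$ to $S'$. Let $R$ be its cost and $B$ the event that $w(S')>2\theta$.

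By Lemma 4, $B$ is disjoint from $E^+$. The history of the round determines $B$, so Lemma 1 gives $\mathbb E[\mathrm{OPT}_\theta(S')\mathbf 1_B]\le\mathbb E[Z\mathbf 1_B]$. Moreover, $(1+\varepsilon)(1+4\varepsilon)/(1-2\varepsilon)\le1+10\varepsilon$. Lemmas 4, 5 and 6 now yield

$$\mathbb E[R]\le(1+10\varepsilon)\,\mathbb E[Z\mathbf 1_{E^+}]\le(1+10\varepsilon)\Big(\mathrm{OPT}_\theta(S)-\mathbb E[\mathrm{OPT}_\theta(S')\mathbf 1_B]\Big).$$

Another round takes place exactly on $B$, so these bounds telescope over the rounds. Each round is the last with probability at least $1-\varepsilon$, which gives the running time. □

## 4 Performance guarantee

### 4.1 Families with finite tables

We apply Theorem 1 to a geometric sequence of thresholds. Each application may have to repeat the early part of an optimal schedule. It does so at a much smaller weight, and a random shift of the thresholds makes this loss negligible.

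**Theorem 2.** *For every fixed $\varepsilon>0$, there is a randomized policy for independent families with finite tables whose expected total weighted completion time is at most $(1+\varepsilon)\,\mathbb E[\mathrm{OPT}]$. Its expected running time is polynomial in $N$.*

*Proof.* It suffices to prove the ratio $(1+10\varepsilon)(1+4\varepsilon)$ for $\varepsilon\le1/10$. Let $W_0>0$ be the initial weight, $L=\lceil1/\varepsilon\rceil$ and $\Lambda=2^{L+1}$. Draw $r$ uniformly from $\{1,\dots,L\}$ and put

$$\theta_\ell=W_0\,2^{-r-\ell L},\qquad\ell=0,1,2,\dots$$

In phase $\ell$ we apply Theorem 1 with threshold $\theta_\ell$. Phase 0 starts with weight $W_0\le\Lambda\theta_0$, and phase $\ell\ge1$ starts with weight at most $2\theta_{\ell-1}=\Lambda\theta_\ell$. After polynomially many phases, $2\theta_\ell$ is below the least positive state weight. The weight is then zero, and the remaining jobs are processed at no cost.

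Let $W^*(t)$ be the weight under an optimal policy with the same outcomes, and let $S_\ell$ be the configuration at the start of phase $\ell$. By Theorem 1 and Lemma 1, our expected cost is at most

$$(1+10\varepsilon)\,\mathbb E\Big[\int_0^\infty\sum_{\ell:\ \theta_\ell<W^*(t)}\min\{W^*(t),w(S_\ell)\}\,dt\Big].$$

Fix $t$ and write $z=W^*(t)$. The first term of the sum is at most $z$, and every later term is at most $2\theta_{\ell-1}$. The sum is therefore at most

$$z+2\sum_{\ell:\ \theta_\ell<z}\theta_\ell .$$

Each number $W_02^{-i}$ with $i\ge1$ is a threshold with probability $1/L$, independently of $W^*$. Those below $z$ add up to at most $2z$. So the average of this bound over $r$ is at most $(1+4/L)z$. Since $\mathbb E[\int W^*(t)\,dt]=\mathbb E[\mathrm{OPT}]$, the theorem follows. □

**Corollary 1.** *The following problems have a randomized polynomial-time approximation scheme.*

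1. *Bayesian scheduling with setup times in which, for a constant $b$, each independent family has at most $b$ classes and each class has at most $b$ possible processing times. Given the parameters of their family, the jobs are independent and identically distributed within each class. The prior is arbitrary, provided that its predictive probabilities can be computed in polynomial time.*
2. *Scheduling with testing for independent jobs with known weights and different, finitely supported distributions, where an optional test of known length reveals the processing time of a job.*
3. *Preemptive scheduling of independent jobs with finitely supported distributions, where a job can be interrupted at listed checkpoints and needs its own setup time at every start and resumption.*

*Proof.* In the first problem, the processing times within a class are exchangeable, so we may process its jobs in order of nonincreasing weight. The state records how often each value has occurred in each class. This gives at most $(n+1)^{b^2}$ states per family.

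In the second problem, a family consists of a job and its test, which has weight zero. Unwanted tests are done at the end at no cost.

In the third problem, a job becomes a class and a family of its own, consisting of the chain of its pieces between checkpoints. The outcome of a piece tells whether the job has finished. We let $w(v)$ be the weight of the job until then and zero afterwards, and treat unused pieces as dummy jobs. This function has the properties required in Section 2. □

### 4.2 Exponential jobs with gamma priors

We return to the distributions of [13, 16], whose posterior states are continuous. The classes are independent. Class $c$ has $n_c$ jobs of positive weight. They are exponentially distributed with a common unknown rate, which has a gamma prior with shape $\alpha_c>1$ and rate parameter $\omega_c>0$. We count arithmetic operations on reals, including powers and logarithms, at unit cost.

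**Theorem 3.** *For every fixed $\varepsilon>0$, there is a randomized policy for independent exponential classes with gamma priors and setup times whose expected cost is at most $(1+\varepsilon)\,\mathbb E[\mathrm{OPT}]$. Its expected number of operations is polynomial in $n$ and the encoding length of the parameters.*

*Proof.* As before, the jobs of a class are processed in order of nonincreasing weight. Let $\omega_{c,k}$ be $\omega_c$ plus the first $k$ processing times of class $c$. By conjugacy [7], the next job has conditional mean $\omega_{c,k}/(\alpha_c+k-1)$. The ratio $\xi_{c,k+1}=\omega_{c,k+1}/\omega_{c,k}$ satisfies

$$\Pr[\xi_{c,k+1}>z\mid\text{past}]=z^{-(\alpha_c+k)}\qquad(z\ge1).$$

These ratios are therefore independent. Put $q=1+\varepsilon/n$, and for an integer $H\ge1$ let

$$e_{c,k}=\min\Big\{H,\ \sum_{l\le k}\lfloor\log_q\xi_{c,l}\rfloor\Big\}.$$

In the *rounded instance*, job $k+1$ of class $c$ takes time $\omega_cq^{e_{c,k}}/(\alpha_c+k-1)$ and reveals $e_{c,k+1}$. The pairs $(k,e_{c,k})$ are the states of a finite table. The rounded time never exceeds the true conditional mean. If $e_{c,k}<H$, the true conditional mean is at most $q^n\le e^\varepsilon$ times the rounded time.

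We split the cost of a schedule into two parts. The *own part* charges each processing time to the unfinished weight of the same class. The *rest* contains all other charges, including those for setups. The expected own part is the same for all policies. Call it $J$ in the true instance and $J'\le J$ in the rounded one.

An optimal policy for the true instance can be run on the rounded instance by sampling each ratio conditionally on the observed exponents. Its expected rest does not increase. The rounded optimum $\mathrm{OPT}'$ thus satisfies

$$\mathbb E[\mathrm{OPT}']+J-J'\le\mathbb E[\mathrm{OPT}].\tag{7}$$

Conversely, we run the policy of Theorem 2 for the rounded instance on the true instance, with one change. Once the exponent of a class reaches $H$, the class is *parked*. Its later rounded outcomes are known, so its jobs are only simulated, and they are really processed at the very end. Superfluous setups are omitted.

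Apart from the charges to the weight of parked classes, the expected rest is at most $e^\varepsilon$ times the expected rest in the rounded instance. A parked class $c$ is charged in the rest for at most $n$ setups and for the jobs of the other classes, which are independent of $c$. As $\mathbb E[\omega_{c,n_c}]=\omega_c(\alpha_c+n_c-1)/(\alpha_c-1)$, Markov's inequality bounds these charges in expectation by

$$\sum_c\frac{\alpha_c+n_c-1}{(\alpha_c-1)\,q^H}\cdot\Big(\sum_jw_j\Big)\Big(n\max_{c'}s_{c'}+\sum_{c'}\frac{n_{c'}\,\omega_{c'}}{\alpha_{c'}-1}\Big).$$

A polynomially bounded $H$ makes this at most $\varepsilon J\le\varepsilon\,\mathbb E[\mathrm{OPT}]$. By (7), the expected cost is then at most

$$J+e^\varepsilon\big((1+\varepsilon)\mathbb E[\mathrm{OPT}']-J'\big)+\varepsilon\,\mathbb E[\mathrm{OPT}]\le\big(e^\varepsilon(1+\varepsilon)+\varepsilon\big)\,\mathbb E[\mathrm{OPT}].$$

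Rescaling $\varepsilon$ completes the proof. □

## 5 Concluding remarks

Theorems 2 and 3 show that the loss of the index theorem need not prevent near-optimal learning in polynomial time. On each weight scale, it suffices to coordinate a constant number of families exactly. All the others can react to their own observations and to a constant number of instructions.

The dependence on the tables cannot be replaced by a dependence on the number of jobs alone. A single deterministic family already contains scheduling with precedence constraints, which has no approximation scheme unless NP-complete problems can be solved in randomized subexponential time [1]. If one unknown parameter is shared by all classes, they form a single family, and our scheme gives no improvement over the exact dynamic program.

Several questions remain open. The exponent in our running time is a tower of exponentials of height $2^{O(1/\varepsilon)}$, and we do not know whether it can be made independent of $\varepsilon$. Our proof also needs setups to be paid in time, so that repeating them later is cheap. It does not cover fixed monetary switching costs, release dates, or several machines.
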